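# The exact minimax risk of smooth stochastic optimization in high dimension, via a hierarchy of performance estimation problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance estimation computes the worst case of a given stochastic first-order method. We show that it also determines the best worst case achievable by any algorithm. The setting is $N$ calls to an unbiased gradient oracle for a smooth (strongly) convex function, under a variance bound that permits some noise at every call. We construct semidefinite programs (SDPs) whose values decrease to the high-dimensional limit of the minimax risk, with a computable stopping level for every accuracy. The competing algorithms are arbitrary measurable randomized procedures, which may query anywhere and observe exact function values.

Dual solutions yield methods that approach this risk by drawing all their stepsizes before the first call. Primal solutions yield random instances, with bounded noise, on which no algorithm beats it by a fixed margin, except with arbitrarily small probability. The result holds for independent, state-dependent and history-dependent noise, each with its own hierarchy. It extends to sampled convex losses and to smooth non-convex functions. The programs are very large, and noise-free oracles are not covered.

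## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^d} f(x), \tag{1}
$$
where $f$ is smooth and convex, and a query at $x_k$ returns $y_k=\nabla f(x_k)+\varepsilon_k$ for a centered noise $\varepsilon_k$. Several descriptions of the noise are in common use.

**Independent additive noise.** The $\varepsilon_k$ are independent and identically distributed, wherever the queries are made.

**State-dependent noise.** The law of $\varepsilon_k$ depends on $x_k$. This is the classical oracle of complexity theory. Its variance may be bounded by a constant, or in terms of the gradient norm, the objective gap and the distance to a minimizer.

**History-dependent noise.** The law of $\varepsilon_k$ and its variance bound may depend on the whole past, as in unified analyses of variance reduction [12, 21].

**Sampled losses.** The objective is an expectation of smooth convex losses, and each call differentiates a fresh loss.

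Rubbens, Colla and Hendrickx [21] bound the expected error under moment conditions on the noise by solving an SDP, and they propose using it to design methods. Their framework applies to *fixed-step* methods, whose iterates are predetermined linear combinations of the replies. An algorithm can do much more. It can clip, normalize, compare function values, explore random directions or probe very distant points. One would therefore like to know whether design by performance estimation can reach the true limit of the problem.

**Goal.** Given a function class, a noise model and a budget of $N$ calls, we seek the exact value of the smallest worst-case expected error over all algorithms, in high dimension, together with methods that approach it.

### 1.1 Related works

**Complexity of first-order optimization.** Classical stochastic bounds identify the minimax risk up to constant factors [3, 16, 17]. With exact gradients, it is known exactly for some criteria [7, 10, 15, 23]. Each of these exact results pairs a specific method with a hard function built for that problem. Lower bounds for randomized algorithms usually hide such a function by a random rotation [3, 25], an idea we also use.

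**Computer-aided analysis of stochastic methods.** The Performance Estimation Problem (PEP) was introduced in [11] and made exact in [24]. Stochastic versions either enumerate scenarios [22] or use expected Gram matrices as variables [1, 21].

The closest result to ours is that of Hu and Ouyang [14]. They give an exact polynomial-size SDP for stochastic interpolation with absolute and relative noise, and deduce the exact worst case of the stochastic gradient method (SGD) with given stepsizes. Their proof uses scenario trees with many branches, and perturbs the queries so that a memoryless oracle can tell them apart. Our construction has counterparts of both ideas. Grimmer and Shen [13] and Bai and Zhou [5] determine exact worst cases and optimal predetermined schedules for SGD in certain regimes. These results concern a given method or a family of schedules, and give no lower bound for general algorithms.

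**Design, adaptivity and randomization.** Optimizing the coefficients of a fixed-step method is in general a non-convex problem [6]. Drori and Taylor [9] convert guarantees for a greedy subspace-search method into guarantees for fixed-step methods. Random stepsizes can improve worst-case guarantees [2, 26], and [2] interprets them as mixed strategies in a game. For SGD on quadratics, [27] compares adaptive and fixed averaging in a minimax sense. Our theorem is analogous to the optimality of non-adaptive information for linear problems [18] and to Pinsker's theorem on linear estimators [19].

### 1.2 Contribution

We work with $L$-smooth, $\mu$-strongly convex functions, $0\le\mu<L$, and assume that no call is required to be noise-free (Assumption 1).

- We build SDPs whose values decrease to the limit, as $d\to\infty$, of the minimax risk over **all** randomized algorithms. This limit can be computed to any accuracy (Theorem 1).
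- We show that it is approached by fixed-step methods whose coefficients are drawn in advance from a finitely supported law. The law is read from a dual solution.
- We prove a strong converse. An accuracy that algorithms reach with a fixed positive probability in arbitrarily large dimensions, even just under bounded noise, is approached in expectation by such fixed-step methods, with the same number of calls (Corollary 1).
- We extend the result to sampled convex losses with a positive variance bound at the minimizer, and to smooth non-convex functions (Theorems 2 and 3).

The main difficulty is the lower bound. An SDP involves finitely many methods, whereas an algorithm can react discontinuously to the replies and use arbitrarily large coefficients. We address this in three steps. First, we construct one function on which all methods of a finite grid fail along all typical noise realizations. Second, we mark each noise vector with a small orthogonal tag, so that bounded queries have bounded coefficients. Third, we alter the function beyond a secret random radius, so that distant queries amount to queries at the origin.

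### 1.3 Notation

For $\mu<L<\infty$, $\mathcal F_{\mu,L}$ is the class of functions $f$ such that $\varphi=f-\frac\mu2\|\cdot\|^2$ is convex with $(L-\mu)$-Lipschitz gradient. The initial point is the origin. A distinguished minimizer $x_\star$ satisfies $\|x_\star\|\le R$, and we normalize $f(x_\star)=0$. Until Section 5.3, $0\le\mu<L$. We write $\lambda=(L+\mu)/2$, and $\mathbf e_k$ for the coordinate vectors. All maps are Borel measurable.

## 2 Preliminaries: interpolation and truncation

**Proposition 1** ([24, Theorem 4]). *A finite family $(x_i,f_i,g_i)$ consists of points, values and gradients of a function in $\mathcal F_{\mu,L}$ if and only if, for all $i,j$,*
$$
f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac\mu2\|x_i-x_j\|^2-\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)}\ \ge\ 0. \tag{2}
$$

The statement extends to infinite families in $\mathbb R^d$; see also [4]. Indeed, one interpolates increasing finite subsets of a countable dense subfamily and applies the Arzelà–Ascoli theorem to the gradients.

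**Definition 1** (Error measure). An *error measure* is an expression
$$
\Phi(x)=a\Big(f(x)-\frac{\|\nabla f(x)\|^2}{2L}\Big)+b\|\nabla f(x)\|^2+c\|x-x_\star\|^2,\qquad a,b,c\ge0. \tag{3}
$$

All three terms are non-negative. The objective gap corresponds to $(a,b,c)=(1,1/(2L),0)$. We use two elementary facts.

- **Bounds.** If $\|x\|\le K$ and $K\ge R$, then $\|\nabla f(x)\|\le2LK$ and $0\le f(x)\le2LK^2$. On this ball, $\Phi$ is therefore bounded and Lipschitz, with constants depending only on $a,b,c,L,K$.
- **Padding.** We extend $f$ to additional coordinates by $f(z,u)=f(z)+\frac\mu2\|u\|^2$, with minimizer $(x_\star,0)$. This preserves the class, $\varphi$ does not depend on $u$, and $\Phi(z,u)\ge\Phi(z)$.

**Lemma 1** (Truncation). *There is $\Lambda>1$, depending only on $\mu,L$, with the following property. For every $f$ as above and every $K\ge R$, some $f_K\in\mathcal F_{\mu,L}$ has the values and gradients of $f$ on $\{\|x\|\le K\}$, and those of*
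$$
\psi(x)=\frac\lambda2\|x\|^2+\langle\nabla f(0),x\rangle
$$
*on $\{\|x\|\ge\Lambda K\}$. Every error measure of $f_K$ satisfies $\Phi(x)\ge\Phi(0)$ on the latter set.*

*Proof.* Inequality (2) holds within each of the two sets, because $f,\psi\in\mathcal F_{\mu,L}$. Take one point of norm at most $K$, carrying the data of $f$, and one of norm $r\ge K$, carrying those of $\psi$. In either order, the left side of (2) equals
$$
\frac{(L-\lambda)(\lambda-\mu)}{2(L-\mu)}\,r^2+O(rK), \tag{4}
$$
where the implied constant depends only on $\mu,L$. This is positive when $r/K$ is large, so an interpolant $f_K$ exists. It has minimizer $x_\star$ and minimum $0$.

At the distant point, the three terms in (3), without their coefficients, equal $\frac\lambda2(1-\lambda/L)r^2$, $\lambda^2r^2$ and $r^2$, up to $O(rK)$. At the origin they are $O(K^2)$. Enlarging $\Lambda$ gives the last claim. ∎

## 3 Framework for the exact minimax risk

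### 3.1 Problem definition

**Assumption 1.** Fix $N\ge1$, $R>0$ and $0\le\mu<L<\infty$.

- **Function class.** $f\in\mathcal F_{\mu,L}$, with $\|x_\star\|\le R$ and $f(x_\star)=0$.
- **Performance measure.** $\mathcal P$ is an error measure.
- **Oracle.** Call $k\in\{0,\dots,N-1\}$ uses a fresh i.i.d. seed $\omega_k$. For all values of its other arguments, $\varepsilon_k$ has mean zero and second moment at most $V_k$ with respect to $\omega_k$. We fix one of the following models, where $D,D_k\ge0$ and $\Phi,\Phi_{kj}$ are prescribed error measures.

| Model | Noise | Variance bound $V_k$ |
|---|---|---|
| (I) independent | $e(\omega_k)$ | $D$ |
| (S) state-dependent | $e(x_k;\omega_k)$ | $D+\Phi(x_k)$ |
| (H) history-dependent | $e_k(x_0,\dots,x_k;\omega_0,\dots,\omega_k)$ | $D_k+\sum_{j\le k}\Phi_{kj}(x_j)$ |

- **Non-degeneracy.** Each $V_k$ has at least one non-zero coefficient.

An *instance* consists of $f$, $x_\star$ and an oracle. Non-degeneracy allows, for example, purely relative noise, $V_k=b\|\nabla f(x_k)\|^2$ with $b>0$.

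An *algorithm* chooses $x_0,\dots,x_N\in\mathbb R^d$ successively, as measurable functions of a private random seed and the information received. Its output is $x_N$. After call $k$ it receives $y_k$. We also let it observe $f(x_k)$ and all inner products among $x_\star$ and $x_j,\nabla f(x_j),\varepsilon_j$ for $j\le k$. This only strengthens the lower bound, and the optimal methods below do not use it.

A *table* $\alpha=(\alpha_{kj})_{0\le j<k\le N}$ defines the method
$$
x_0=0,\qquad x_k=\sum_{j<k}\alpha_{kj}\,(y_j-\mu x_j). \tag{5}
$$
By successive substitution, these are exactly the fixed-step methods of [21]. A *random fixed-step method* draws its table from a finitely supported law before the first call.

**Central question.** We want to determine the limit as $d\to\infty$ of
$$
\mathcal R_d=\inf_{\text{algorithms}}\ \sup_{\text{instances on }\mathbb R^d}\mathbb E[\mathcal P(x_N)].
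$$
We compare it with $\mathcal R^{\rm fix}$, the infimum over random fixed-step methods of the worst expected performance over instances of all dimensions.

### 3.2 SDP hierarchy

Fix a level $m>N$ and let $\Gamma_m=2^{-m}\mathbb Z\cap[-m,m]$. A *scenario* is a table with entries in $\Gamma_m$, together with distinct indices $i_0,\dots,i_{N-1}\in\{1,\dots,m\}$. The indices name noise realizations. The *nodes* of a scenario are the formal expressions
$$
p_0=\emptyset,\qquad p_k=\{(\alpha_{kj},p_j,i_j):j<k\}.
$$
In models (I) and (S), triples with $\alpha_{kj}=0$ are omitted. In model (H) they are kept, so that $p_k$ determines $k$ and all earlier nodes and indices. Different scenarios may share nodes. A *query node* is a node that occurs as some $p_k$ with $k<N$.

We introduce a vector $x_\star$, a scalar $f_p$ and a vector $g_p$ for each node, and vectors $\varepsilon_{p,1},\dots,\varepsilon_{p,m}$ for each query node. In model (I) we identify $\varepsilon_{p,i}$ with $\varepsilon_{\emptyset,i}$. Define recursively
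$$
x_p=\sum_{(\alpha,q,i)\in p}\alpha\,w_{q,i},\qquad w_{q,i}=g_q-\mu x_q+\varepsilon_{q,i}. \tag{6}
$$
Let $\mathcal P_p$ and $V_p$ be the performance and the variance bound evaluated on these data. In model (H), $V_p$ also involves the earlier nodes. The constraints are:

- **(C1)** The triples $(x_p,f_p,g_p)$ and $(x_\star,0,0)$ satisfy (2) pairwise, and $\|x_\star\|^2\le R^2$.
- **(C2)** At each query node, the vectors $\varepsilon_{p,i}$ are pairwise orthogonal and $\|\varepsilon_{p,i}\|^2\le V_p$.

The program of level $m$ is
$$
v_m=\max_{\text{(C1), (C2)}}\ \min_{\text{scenarios}}\ \mathcal P_{p_N}. \tag{$P_m$}
$$
All these expressions are affine in the $f_p$ and the Gram matrix of the vectors, so $(P_m)$ is an SDP. Its feasible set contains zero, and is compact by induction on the nodes. Restricting a solution to the previous level shows that $v_{m+1}\le v_m$. The zero table gives
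$$
0\le v_m\le\bar v:=(aL/2+bL^2+c)R^2,
$$
where $a,b,c$ are the coefficients of $\mathcal P$.

Unlike the relaxation of [21], constraint (C1) forces one function to fit all noise realizations. It also forces this function to fit all tables.

**Theorem 1.** *Under Assumption 1, the following statements hold in each of the models (I), (S) and (H).*

1. *For every $m>N$, a random fixed-step method with entries in $\Gamma_m$ has $\mathbb E[\mathcal P(x_N)]\le v_m$ on every instance of every dimension.*
2. *For every $\delta\in(0,1)$ there are $m$ and $d_0$, computable from $\delta$ and the problem parameters, with the following property. For each $d\ge d_0$ there is a random instance on $\mathbb R^d$ on which every algorithm satisfies*
$$
\Pr\big(\mathcal P(x_N)\ge v_m-\delta\big)\ge1-\delta.
$$
*Its noise satisfies $\|\varepsilon_k\|^2\le V_k$ surely.*
3. *Consequently,*
$$
\mathcal R:=\lim_{d\to\infty}\mathcal R_d=\mathcal R^{\rm fix}=\lim_{m\to\infty}v_m,
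$$
*and $(1-\delta)(v_m-\delta)\le\mathcal R\le v_m$ at the level given in part 2.*

Part 1 gives $\mathcal R_d\le\mathcal R^{\rm fix}\le\lim_m v_m$. Since $\mathcal P\ge0$, part 2 gives $\mathcal R_d\ge(1-\delta)(v_m-\delta)$ for $d\ge d_0$. Part 3 follows. We prove part 1 now and part 2 in Section 4.

*Proof of part 1.* By the minimax theorem, there is a probability vector $\pi$ on scenarios such that
$$
\mathbb E_\pi[\mathcal P_{p_N}]\le v_m\quad\text{for all feasible data.} \tag{7}
$$
It is an optimal multiplier for the minimum in $(P_m)$. The method draws a scenario from $\pi$ and runs its table.

Fix an instance. Attach independent seeds $\omega_{p,i}$ to the pairs $(p,i)$, except that $\omega_{p,i}=\omega_{\emptyset,i}$ in model (I). Define random vectors recursively by (6), with $g_p=\nabla f(x_p)$, and let $\varepsilon_{p,i}$ be the oracle's noise at $x_p$ with seed $\omega_{p,i}$. In model (H), the oracle also receives the earlier points and seeds recorded in $p$. By induction, all these vectors are square integrable. Regard them as elements of the Hilbert space $L^2(\Omega;\mathbb R^d)$, and put $f_p=\mathbb E f(x_p)$.

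Taking expectations in (2) gives (C1). In models (S) and (H), the vectors $\varepsilon_{p,1},\dots,\varepsilon_{p,m}$ are independent and centered conditionally on the seeds recorded in $p$. In model (I) they are independent and centered. This gives orthogonality in (C2), and the variance bound gives the inequalities in (C2).

Along a scenario the indices are distinct, so the seeds are independent. Hence $(x_{p_k})_k$ has the law of a run of its table, and $\mathcal P_{p_N}$ is that table's expected performance. Now apply (7). ∎

**Remark 1.** The noise model of [21] uses an auxiliary sequence:
$$
\begin{aligned}
\mathbb E[\|\varepsilon_k\|^2\mid\text{past}]&\le\Phi_1(x_k)+D_1+E_1\sigma_k^2,\\
\mathbb E[\sigma_{k+1}^2\mid\text{past}]&\le\Phi_2(x_k)+D_2+(1-\rho)\sigma_k^2.
\end{aligned}
$$
Suppose that $\Phi_1,\Phi_2$ are error measures, $\sigma_0^2$ is prescribed, $\rho\le1$, and the other constants are non-negative. Unrolling the recursion gives a bound $V_k$ of type (H). The proof above needs only $\mathbb E\|\varepsilon_k\|^2\le\mathbb EV_k$, which the recursion implies. Conversely, an oracle of type (H) satisfies the recursion when $\sigma_k^2$ is defined by equality. Theorem 1 thus covers this model whenever it is non-degenerate.

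## 4 Tightness against all algorithms

This section proves part 2 of Theorem 1.

### 4.1 Tagging the noise

**Lemma 2.** *There is $c_0>0$, depending only on the problem parameters, with the following property. Let $m>N$, $\theta\in(0,1)$ and $\eta^2=\theta c_0/2$. There exist a function $f$ as in Assumption 1 on some $\mathbb R^n$, noise vectors $\varepsilon_{p,i}$ and tags $t_{p,i}$ such that, when $x_p$ is defined by (6) with $g_p=\nabla f(x_p)$:*

- *(a) constraint (C2) holds with $V_p-\eta^2$ in place of $V_p$;*
- *(b) $\mathcal P(x_{p_N})\ge(1-\theta)v_m$ for every scenario;*
- *(c) the tags are orthonormal, apart from the identification $t_{p,i}=t_{\emptyset,i}$ in model (I);*
- *(d) every gradient of $\varphi=f-\frac\mu2\|\cdot\|^2$ is orthogonal to the tags, and the projection of $\varepsilon_{p,i}$ on their span is $\eta t_{p,i}$.*

*The dimension $n$ is bounded by a computable function of $m$ and $N$.*

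*Proof.* We first use a classical tridiagonal quadratic to create slack in (C2). Let $A$ be the symmetric tridiagonal matrix of order $N+1$ with diagonal entries $\lambda$ and off-diagonal entries $(L-\mu)/4$. Its spectrum lies in $(\mu,L)$. Take $x_\star$ of norm $R$, proportional to $A^{-1}\mathbf e_1$. By the cofactor formula, its last coordinate is non-zero.

Generate feasible data from $\frac12\langle x-x_\star,A(x-x_\star)\rangle$ with zero noise. By induction, $x_{p_k}\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$. Every node is therefore at a distance from $x_\star$ bounded below independently of $m$. Each term in (3) is a positive definite quadratic form in $x-x_\star$. Non-degeneracy then gives $V_p\ge c_0>0$ for these data, with $c_0$ independent of $m$.

Form the convex combination, with weights $1-\theta$ and $\theta$, of an optimal solution of $(P_m)$ and these data. It is feasible, has objective at least $(1-\theta)v_m$, and satisfies $\|\varepsilon_{p,i}\|^2\le V_p-2\eta^2$. Factor its Gram matrix and apply Proposition 1 to obtain a function.

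Pad this function with one new coordinate for each tag, and add $\eta t_{p,i}$ to $\varepsilon_{p,i}$. Since $\varphi$ ignores the new coordinates, (6) changes each $x_p$ only in those coordinates. Error measures can only increase. The squared norm of each noise vector increases by $\eta^2$, and orthogonality is preserved. ∎

Orthogonal vectors need not average to zero, so we add one rare outcome. Put
$$
\varepsilon_{p,0}=-\frac1{\sqrt m}\sum_{i=1}^m\varepsilon_{p,i},\qquad
\Pr(i=0)=\frac1{1+\sqrt m},\qquad
\Pr(i=j)=\frac1{m+\sqrt m}\quad(1\le j\le m). \tag{8}
$$
Under this law, $\varepsilon_{p,i}$ has mean zero. By orthogonality, $\|\varepsilon_{p,0}\|^2$ is the average of the other squared norms, so it obeys the same bound. The oracle seeds will be independent indices $i_0,\dots,i_{N-1}$ with law (8). They are non-zero and distinct except with probability at most
$$
N/\sqrt m+N^2/m. \tag{9}
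$$

### 4.2 The hard instance

**Constants.** We make the following choices, in order.

1. Let $\theta=\delta/(2+2\bar v)$, and let $\eta$ be as in Lemma 2.
2. Let $M=\lceil3\cdot2^{N+1}/\delta\rceil$, $K_j=R\Lambda^j$, $K=K_M$ and $B=K/\eta+1$.
3. Choose $\tau\in(0,1]$ such that moving points by at most $\tau$, within the ball of radius $K+1$, changes each $V_k$ by at most $\eta^2$ and $\mathcal P$ by at most $\delta/2$.
4. Let $W$ bound $\|\nabla\varphi(z_k)\|+\sqrt{V_k(z_0,\dots,z_k)}$ for points in the ball of radius $K$.
5. Choose $m>\max(N,B)$ such that (9) is at most $\delta/3$ and, with $\gamma=2^{-m}$,
$$
\gamma(NW+\eta)(1+BL)^N\le\tau. \tag{10}
$$
6. Apply Lemma 2. Put $\zeta=\min\{1/2,\gamma\eta/(8K)\}$, and choose $d_0>n+2N$ such that
$$
\frac{(N+1)n}{(d_0-2N)\zeta^2}\le\frac\delta3. \tag{11}
$$

By the bounds in Section 2, $\tau$ and $W$ can be chosen uniformly over the function class. The choices are therefore not circular, and all are effective.

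**The function.** Let $d\ge d_0$. Pad $f$ to $\mathbb R^d$, and let $\Pi$ be the projection on $\mathbb R^n$. Independently, draw $J$ uniformly from $\{1,\dots,M\}$ and an orthogonal matrix $O$ from Haar measure. The objective is
$$
x\mapsto f_{K_J}(O^\top x),
$$
with the truncation of Lemma 1. Its minimizer is $Ox_\star$.

Write $\xi=O^\top x$. We call the point *near* if $\|\xi\|\le K_J$, *far* if $\|\xi\|\ge K_{J+1}$, and *blocked* otherwise. The *effective point* is $z=\Pi\xi$ for a near point and $z=0$ for a far point. In both cases $\|z\|\le K$. Padding and Lemma 1 give
$$
\nabla f_{K_J}(\xi)=\kappa\,\xi+\nabla\varphi(z),\qquad \Phi(\xi)\ge\Phi(z). \tag{12}
$$
Here $\kappa=\mu$ for a near point and $\kappa=\lambda$ for a far point. In the inequality, $\Phi$ is any error measure, evaluated for $f_{K_J}$ on the left and for $f$ on the right.

**The oracle.** At call $k$, the oracle tries to select a query node $p$, without looking at $i_k$. If it succeeds, its noise is $O\varepsilon_{p,i_k}$. Otherwise its noise is zero. Let $[z]_{q,i}$ be the point of $\gamma\mathbb Z$ nearest to $\langle z,t_{q,i}\rangle/\eta$, with a fixed rule for ties.

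- In model (I), it always selects $\emptyset$.
- In model (S), its candidate is $\{([z_k]_{q,i},q,i):[z_k]_{q,i}\ne0\}$.
- In model (H), its candidate is $\{([z_k]_{p_j,i_j},p_j,i_j):j<k\}$. This requires that nodes $p_j$ were selected at all earlier calls and that the earlier indices are non-zero and distinct. Otherwise there is no candidate.

In models (S) and (H), blocked queries have no candidate. A candidate $p$ is selected if it is a query node and $\|z_k-x_p\|\le\tau$.

The oracle has the dependence required by each model, and is centered by (8). When a node is selected, Lemma 2(a), the choice of $\tau$ and (12) give
$$
\|\varepsilon_{p,i_k}\|^2\le V_p-\eta^2\le V_k(z_0,\dots,z_k)\le V_k(\xi_0,\dots,\xi_k). \tag{13}
$$
In model (S), only the last argument of $V_k$ matters. In model (I), all these variance bounds equal $D$. The instance is thus admissible, with surely bounded noise.

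For an unblocked query, (12) shows that the reply is
$$
y_k=\kappa x_k+O\hat w_k,\qquad \hat w_k=\nabla\varphi(z_k)+O^\top\varepsilon_k\in\mathbb R^n. \tag{14}
$$

### 4.3 Distant queries and unexplored directions

Fix an algorithm. The next lemma shows that it cannot locate the region where the function was altered.

**Lemma 3.** *The probability that one of $x_0,\dots,x_N$ is blocked is at most $\delta/3$.*

*Proof.* Fix $O$, the indices and the algorithm's seed. For an unblocked query, all the information returned depends on $J$ only through the classification of the queries so far as near or far.

Consider two values of $J$ for which the first $k$ queries are unblocked and have the same classifications. By induction, they produce the same $x_k$. As $J$ varies, there are thus at most $2^k$ possibilities for $x_k$ when no earlier point is blocked. This gives fewer than $2^{N+1}$ points in total. The intervals $(K_j,K_{j+1})$ are disjoint, so each point is blocked for at most one value of $J$. The probability is at most $2^{N+1}/M\le\delta/3$. ∎

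**Lemma 4.** *With probability at least $1-\delta/3$, every $x_k$ preceding the first blocked point, if there is one, satisfies*
$$
z_k=\sum_{j<k}\beta_{kj}\hat w_j+\chi_k,\qquad\|\chi_k\|\le\gamma\eta/4, \tag{15}
$$
*for some real numbers $\beta_{kj}$.*

*Proof.* Condition on $J$, the indices and the algorithm's seed, and stop the run at the first blocked point. At each call, reveal first $\xi_j=O^\top x_j$ and then $O\hat w_j$. By (14), the vectors revealed before call $k$ determine the algorithm's information, and hence $x_k$. They also determine
$$
S_k=\operatorname{span}\{x_j,O\hat w_j:j<k\}
$$
and the restriction of $O^\top$ to $S_k$.

Each revealed vector is the image, under $O$ or $O^\top$, of a vector determined by earlier revelations. By induction and invariance of Haar measure, $O^\top$ is conditionally a uniformly random isometry from $S_k^\perp$ onto $(O^\top S_k)^\perp$. This is the usual conditioning argument for Haar matrices, as in [20].

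Let $u_k$ be the normalized component of $x_k$ orthogonal to $S_k$, or zero if that component vanishes. Put $\nu_k=O^\top u_k$, with $\nu_k=0$ after stopping. The non-zero $\nu_k$ are orthonormal. Each is conditionally uniform on the unit sphere of a subspace of dimension at least $d-2N$, so
$$
\mathbb E\|\Pi\nu_k\|^2\le\frac n{d-2N}.
$$
By Markov's inequality and (11), $\sum_k\|\Pi\nu_k\|^2\le\zeta^2$ with probability at least $1-\delta/3$. On this event, $\|\Pi\nu\|\le\zeta\|\nu\|$ for every $\nu$ in the span of the $\nu_k$.

By construction,
$$
\xi_k=\nu+\sum_{j<k}\beta_{kj}\hat w_j
$$
for some such $\nu$ and some $\beta_{kj}$. Since $\hat w_j\in\mathbb R^n$, we have $(I-\Pi)\xi_k=(I-\Pi)\nu$. As $\zeta\le1/2$, it follows that $\|\nu\|\le2\|\xi_k\|$.

For a near point, (15) thus holds with $\chi_k=\Pi\nu$, whose norm is at most $2\zeta K\le\gamma\eta/4$. For a far point, $z_k=0$ and we take all terms to be zero. ∎

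### 4.4 Every run follows a scenario

By (9) and Lemmas 3 and 4, the following holds with probability at least $1-\delta$: the indices are non-zero and distinct, no point is blocked, and (15) holds for all $k$. We work on this event.

We construct by induction a table with entries in $\Gamma_m$. Together with the drawn indices, it defines nodes $p_k$ such that the noise at call $k<N$ is $O\varepsilon_{p_k,i_k}$ and
$$
\Delta_k:=\|z_k-x_{p_k}\|\le\gamma(NW+\eta)(1+BL)^k. \tag{16}
$$
By (10), this implies $\Delta_k\le\tau$.

Suppose that the construction is done for all $j<k$. By Lemma 2(d), the projection of $\hat w_j$ on the span of the tags is $\eta t_{p_j,i_j}$. These tags are distinct, because the indices are distinct. Hence (15) gives
$$
\Big|\frac{\langle z_k,t_{p_j,i_j}\rangle}{\eta}-\beta_{kj}\Big|\le\frac\gamma4\quad(j<k),
\qquad
\Big|\frac{\langle z_k,t\rangle}{\eta}\Big|\le\frac\gamma4\quad\text{for every other tag }t.
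$$

Set $\alpha_{kj}=[z_k]_{p_j,i_j}$. Then $|\alpha_{kj}-\beta_{kj}|\le\gamma$ and $|\alpha_{kj}|\le B\le m$, so $\alpha_{kj}\in\Gamma_m$. This row defines a node $p_k$, since the partial table can be completed with zeros. All other tags round to zero. In models (S) and (H), $p_k$ is therefore the oracle's candidate whenever $k<N$.

By (13), $\|\hat w_j\|\le W$. Moreover,
$$
\|\hat w_j-w_{p_j,i_j}\|=\|\nabla\varphi(z_j)-\nabla\varphi(x_{p_j})\|\le L\Delta_j.
$$
Subtracting (6) from (15) gives
$$
z_k-x_{p_k}=\sum_{j<k}(\beta_{kj}-\alpha_{kj})\hat w_j+\sum_{j<k}\alpha_{kj}(\hat w_j-w_{p_j,i_j})+\chi_k.
$$
Consequently,
$$
\Delta_k\le\gamma(NW+\eta)+BL\sum_{j<k}\Delta_j,
$$
which implies (16). For $k<N$, the candidate is thus selected in models (S) and (H). In model (I), $\varepsilon_{\emptyset,i_k}=\varepsilon_{p_k,i_k}$ by definition. This completes the induction.

Finally, (12), the choice of $\tau$ and Lemma 2(b) show that the performance of the output is at least
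$$
\mathcal P(z_N)\ge\mathcal P(x_{p_N})-\frac\delta2\ge(1-\theta)v_m-\frac\delta2\ge v_m-\delta.
$$
The law of the instance does not depend on the algorithm. This proves Theorem 1. ∎

## 5 Applications

### 5.1 Transfer of upper and lower bounds

**Corollary 1** (Strong converse). *Under Assumption 1, fix $s\ge0$ and $\beta>0$. Suppose that, for infinitely many $d$, some algorithm achieves $\mathcal P(x_N)\le s$ with probability at least $\beta$ on every instance on $\mathbb R^d$ whose noise satisfies $\|\varepsilon_k\|^2\le V_k$ surely. Then, for every $s'>s$, a random fixed-step method with $N$ calls achieves $\mathbb E[\mathcal P(x_N)]\le s'$ on all instances of all dimensions.*

*Proof.* Apply part 2 of Theorem 1 with $\delta<\min(\beta,s'-s)$. For some $d\ge d_0$, the events $\{\mathcal P(x_N)\le s\}$ and $\{\mathcal P(x_N)\ge v_m-\delta\}$ intersect. Hence $v_m\le s+\delta<s'$, and part 1 applies. ∎

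In the other direction, suppose that a finite mixture of instances gives every table an average expected performance of at least $s$. Then $\mathcal R^{\rm fix}\ge s$, and therefore $\mathcal R\ge s$. An exact lower bound for all algorithms thus needs to be checked only on tables. The instances may be low-dimensional, and need no structure that hides information.

**Example 1** (One call). Take $N=L=R=1$, $\mu=0$, $\mathcal P=f$ and $V_0=D>0$. In all three models,
$$
\mathcal R=\min_{0\le h\le3/2}\Big\{\frac1{2(1+2h)}+\frac{Dh^2}2\Big\}. \tag{17}
$$
For each $h\in[0,3/2]$, the expression in braces bounds the expected gap at $x_1=-hy_0$, by [13, Theorem 1.1].

For the lower bound, let $h_\star>0$ attain the minimum and put $s=1/(1+2h_\star)$. Let $H_s(u)=u^2/2$ for $|u|\le s$, and $H_s(u)=s|u|-s^2/2$ otherwise. On $f(u,u')=H_s(u-1)+u'^2/2$ with noise $\pm\sqrt D\,\mathbf e_2$, the step $h\in\mathbb R$ has expected gap
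$$
H_s(1-hs)+Dh^2/2.
$$
This is convex in $h$, and at $h_\star$ it has the same value and derivative as the expression in (17). If $h_\star<3/2$, that derivative vanishes and the bound follows.

If $h_\star=3/2$, the derivative is non-positive. Replacing $H_s(u)$ by $u^2/2$ gives the expected gap $(1-h)^2/2+Dh^2/2$, with the same value at $3/2$ and a positive derivative. A mixture of the two instances is then minimized at $3/2$, which proves (17).

The construction also gives the worst case of a given method under independent additive noise. The oracles of [14], by contrast, may depend on the query.

**Proposition 2.** *In model (I), fix any real table $\alpha$. Let $v_m(\alpha)$ be the value of $(P_m)$ built from scenarios with this table only. The worst expected performance $w(\alpha)$ over all dimensions satisfies*
$$
\big(1-N/\sqrt m-N^2/m\big)\,v_m(\alpha)\le w(\alpha)\le v_m(\alpha).
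$$

*Proof.* The upper bound follows from the proof of part 1 of Theorem 1. For the lower bound, interpolate an optimal solution and use the noise law (8). Outside an event of probability at most (9), the run is exactly a scenario. ∎

### 5.2 Sampled convex losses

Let $f=\mathbb E_\omega f_\omega$ be finite, with every $f_\omega\in\mathcal F_{\mu,L}$. Assume that $\|x_\star\|\le R$ and $\mathbb E\|\nabla f_\omega(x_\star)\|^2\le D$, where $D>0$. Each call draws a fresh $\omega$ and returns $\nabla f_\omega(x_k)$ and $f_\omega(x_k)$. The performance is the objective gap.

We modify the program of model (I). Each node now carries variables $f_{p,i},g_{p,i}$ for $1\le i\le m$, and (C1) is imposed separately for each $i$. Constraint (C2) is unchanged. In (6) we use
$$
w_{q,i}=g_{q,i}-\mu x_q+\varepsilon_{\emptyset,i}.
$$
The objective is the minimum of $f_{p_N,i}$ over all scenarios and all indices $i$ not used in that scenario.

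**Theorem 2.** *In this setting and with this program, the three conclusions of Theorem 1 hold. The sure noise bound in part 2 becomes $\|\nabla f_\omega(x_\star)\|^2\le D$.*

*Proof.* Define
$$
h_\omega(x)=f_\omega(x)-f_\omega(x_\star)-\langle\nabla f_\omega(x_\star),x-x_\star\rangle.
$$
Each $h_\omega\in\mathcal F_{\mu,L}$ has minimum $0$ at $x_\star$. Also $\mathbb E\nabla f_\omega(x_\star)=0$, so $\mathbb Eh_\omega$ is the objective gap.

For part 1, take independent seeds $\omega_1,\dots,\omega_m$ and set
$$
f_{p,i}=\mathbb Eh_{\omega_i}(x_p),\qquad g_{p,i}=\nabla h_{\omega_i}(x_p),\qquad\varepsilon_{\emptyset,i}=\nabla f_{\omega_i}(x_\star).
$$
These data are feasible in $L^2$. If $i$ is unused in a scenario, $\omega_i$ is independent of $x_{p_N}$. Then $f_{p_N,i}$ is the expected gap of its table, and (7) applies as before.

For part 2, the proof of Lemma 2, with $c_0=D$, gives functions $h_1,\dots,h_m$ with a common minimizer, and tagged noise vectors. Put $h_0=h_1$ and truncate each function at $K_J$. With the probabilities (8), sample the loss
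$$
\xi\mapsto h_{i,K_J}(\xi)+\langle\varepsilon_{\emptyset,i},\xi-x_\star\rangle,
$$
and rotate by $O$. This instance is admissible.

Formula (14) holds with $\varphi$ replaced by $h_{i_k}-\frac\mu2\|\cdot\|^2$ and noise $O\varepsilon_{\emptyset,i_k}$. Sections 4.3 and 4.4 apply with this replacement. With probability at least $1-\delta$, they give $h_{i,K_J}(\xi_N)\ge v_m-\delta$ for each of the $m-N$ unused positive indices. All the functions $h_{i,K_J}$ are non-negative, so the gap is at least
$$
\frac{m-N}{m+\sqrt m}(v_m-\delta).
$$
Since $v_m\le\bar v$, this is at least $v_m-2\delta$ when $m$ is chosen large enough. Replace $\delta$ by $\delta/2$ to conclude. ∎

### 5.3 Non-convex functions

Now let $f$ have $L$-Lipschitz gradient, with $f\ge0$ and $f(0)\le\Delta$, where $\Delta>0$. We drop $x_\star$ and use error measures (3) with $c=0$, such as $\mathcal P=\|\nabla f\|^2$. We keep the three noise models and non-degeneracy.

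Set $\mu=0$ in (5) and (6). Replace (C1) by the inequalities (2) for $\mathcal F_{-L,L}$, together with
$$
f_p\ge\|g_p\|^2/(2L),\qquad f_\emptyset\le\Delta.
$$

**Theorem 3.** *In this setting and with this program, the three conclusions of Theorem 1 hold.*

*Proof.* The new constraints are necessary, by Proposition 1 and the descent lemma. This gives part 1.

For sufficiency we use [8, Theorem 7]: a finite family satisfying (2) for $\mathcal F_{-L,L}$ has an interpolant with $L$-Lipschitz gradient whose minimum is $\min_i\{f_i-\|g_i\|^2/(2L)\}$. Our constraints therefore give a non-negative interpolant. Non-negativity is preserved in the Arzelà–Ascoli limit.

Put $R=\sqrt{2\Delta/L}$. Then $\|\nabla f(x)\|\le L(\|x\|+R)$ and $0\le f(x)\le\frac L2(\|x\|+R)^2$, so the bounds of Section 2 remain valid. Use $\mu=0$ for padding, so that $\varphi=f$, and take $\lambda=L/2$. The quadratic of Lemma 2 is admissible.

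In Lemma 1, the leading term in (4) for the class $\mathcal F_{-L,L}$ is $3Lr^2/16>0$. The distant data also satisfy $\psi\ge\|\nabla\psi\|^2/(2L)$ for large $\Lambda$. The lemma thus holds with a non-negative $f_K$. The rest of Section 4 uses only these properties, and applies unchanged. ∎

## 6 Conclusion

For the smooth classes and non-degenerate noise models considered here, performance estimation determines the information-based complexity in high dimension. Once the stepsize table may be random, restricting attention to fixed-step methods loses nothing. Adaptivity, nonlinear processing of the replies, exact function values and bounded noise do not lower the limiting minimax risk.

**Extensions.** The theorem gives neither a closed form for general $N$ nor an efficient procedure. The level used in the proof is doubly exponential in $N$, although every level yields a valid method and guarantee. Symmetry reductions like that of [14] may make small cases tractable. We do not claim that the infimum is attained, that a single table suffices, or that the three noise models share the same risk.

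The lower bound also relies on the tags. It does not cover exact gradients, block-coordinate oracles, or finite sums with a prescribed number of components. In those settings, nearby queries can reveal Hessian-vector products with arbitrary precision, and we leave open whether the analogous equality holds.
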